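# Collapse of the Metric Part in Metric Residual Networks for Goal-Conditioned Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A metric residual network (MRN) writes a negated goal-conditioned value as a symmetric metric plus an asymmetric residual. The proof that it is a universal approximator sets the metric to zero. We ask how large the metric part can be in an accurate network. We answer this for smooth deterministic environments, with no restriction on the size or smoothness of either part.

For exact undiscounted values, a Euclidean metric part must vanish unless some change of coordinates makes every optimal path straight. An arbitrary metric part must vanish if outbound and return paths are almost never tangent. With fitting error $\epsilon$ and discount rate $\lambda$, the largest possible metric part in a generic compact environment has size $\Theta(\epsilon+\lambda)$, in every dimension $m\ge2$ and every $L^p$ norm. If a generic drift of small strength $\delta$ is added to free motion, the size is $\Theta(\min\{1,(\epsilon+\lambda)/\delta^2\})$.

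## 1 Introduction

In goal-conditioned reinforcement learning (GCRL), one critic estimates the cost of reaching every goal from every state. Optimal costs obey the triangle inequality but need not be symmetric, and several architectures build in this structure. The metric residual network of Liu et al. (2023) uses

$$
\underbrace{\|\phi(x)-\phi(y)\|_2}_{d_{\rm sym}(x,y)}+\underbrace{\max_{i\le K}\big(h_i(x)-h_i(y)\big)_+}_{d_{\rm asym}(x,y)}. \tag{1}
$$

The design suggests a division of labor: the metric learns the symmetric bulk of the value, and the residual corrects it. The theory does not show that this division is possible, because the universality proof puts the whole value into the residual.

We ask: **how much of an optimal value function can the metric part carry?** For example, free motion in a convex room needs no residual. One might expect that a faint current would call for only a faint residual. In fact, at high accuracy, the residual must then carry almost everything.

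Our contributions are the following.

- We identify when a nonzero metric part can occur in an exact representation. A Euclidean part requires a solution of Hilbert's fourth problem (Thm. 1). It vanishes in every maze that forces a detour, and in the toy example of Liu et al. An arbitrary metric part requires reversible paths (Thm. 2).
- We prove that in a generic environment the largest metric part has the order of the fitting error plus the discount rate (Thm. 3). Without discounting, deleting the metric part of any MRN therefore increases its error by at most a constant factor.
- We find the sharp transition in nearly symmetric environments. Under a generic drift of strength $\delta$, collapse begins when error plus discount rate falls below $\delta^2$ (Thm. 4).

## 2 Preliminaries

We first describe the environments and their values, and then the networks.

### 2.1 Goal-conditioned Values in Smooth Environments

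The state space $X$ is a connected smooth manifold without boundary, of dimension $m\ge2$. Open subsets of $\mathbb R^m$ are allowed. Traversing a path $c$ takes time $\int F(c,\dot c)$, where $F$ is a *Finsler metric*. This means that for $v\neq0$ the function $F(x,v)$ is smooth, positive and positively homogeneous of degree one in $v$, and that $F^2$ has positive definite Hessian in $v$. We do not require $F(x,v)=F(x,-v)$.

The *travel time* $d(x,y)$ is the infimum of these times over paths from $x$ to $y$. At discount rate $\lambda$ the negated optimal value is

$$
D_\lambda=\frac{1-e^{-\lambda d}}{\lambda},\qquad D_0=d .
$$

This is the small-step limit of the sparse reward problem of Liu et al. To see this, let $X$ be compact and $\lambda\le1$. Let an action be any move of duration at most $h$, and put $\gamma=e^{-\lambda h}$. Between distinct state-action pairs whose action is to stay, the agent pays for $1+\lceil d/h\rceil$ steps, so $-hQ^*=D_\lambda+O(h)$. Later methods fit undiscounted or log-transformed values (Wang et al. 2023; Myers et al. 2024). In a deterministic environment this corresponds to $\lambda=0$.

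We use the following standard facts (Whitehead 1932; Bao, Chern, and Shen 2000). Small coordinate balls $U$ are *convex*: any two points of $U$ are joined, in each order, by a unique optimal path, which is the only geodesic joining them in $U$. This path depends smoothly on distinct endpoints and on $F$. Direction and travel time give smooth polar coordinates about either endpoint. On a compact set, the radius of such balls can be chosen uniformly under small changes of $F$.

Fix a cover by convex neighborhoods, and call distinct points *nearby* if they lie in a common member. Two curves lead from $x$ to a nearby $y$:

- the *outbound curve* is the optimal path from $x$ to $y$;
- the *return curve* is the optimal path from $y$ to $x$, run backwards.

Parametrize both on $[0,1]$ proportionally to their travel times. Write $A_y(x)$ and $B_y(x)$ for their respective velocities at $x$.

### 2.2 Metric Residual Fits

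Write $\Delta_f(x,z,y)=f(x,z)+f(z,y)-f(x,y)$. A *quasipseudometric* is a nonnegative function $f$ with $f(x,x)=0$ and $\Delta_f\ge0$. A symmetric one is a *pseudometric*. It is *Euclidean* if it equals $\|\phi(x)-\phi(y)\|$ for some map $\phi$ into a Hilbert space.

A *fit* is a sum $q=\rho+r$ of a Borel pseudometric $\rho$, the *metric part*, and a Borel quasipseudometric $r$. This includes (1) with every width and every pair of networks. A pseudometric $\rho$ is a *summand* of $d$ if $d-\rho$ is a quasipseudometric.

Norms $\|\cdot\|_p$ refer to two independent states drawn from a fixed smooth positive probability density. Constants $c,C>0$ may depend on the environment and this density, but never on the fit. We write $\asymp$ for equality up to such constants.

## 3 The Size of the Metric Part

We treat exact representations in Sec. 3.1, and error and discounting in Sec. 3.2. All proofs are in Appendix A.

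The intuition is as follows. Both parts of a fit satisfy the triangle inequality, so

$$
0\le\Delta_\rho\le\Delta_q. \tag{2}
$$

If $q=d$, then $\rho$ is additive along outbound curves. By symmetry it is also additive along return curves. An agent can therefore switch between the two kinds of curve and still follow a shortest path for $\rho$. If switching lets it steer in every direction, an open set of points lies between $x$ and $y$. This forces $\rho(x,y)$ to be locally a function of $x$ plus a function of $y$, which in turn forces $\rho=0$.

### 3.1 Exact Representations

Exact decompositions control all convergent sequences of networks.

**Proposition 1.** *Let $\rho_n+r_n$ be fits converging to $d$ in probability. If zero is the only summand of $d$, then $\rho_n\to0$ in probability. The same holds if the $\rho_n$ are Euclidean and zero is the only Euclidean summand.*

#### When the metric part is Euclidean

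**Theorem 1.** *Suppose $\|\phi(x)-\phi(y)\|$ is a nonzero summand of $d$. Then $\phi$ is a diffeomorphism of $X$ onto an open subset of an $m$-dimensional affine subspace, and it maps every optimal path onto a straight segment.*

*Conversely, if all geodesics are straight in a chart around a point, then $c|x-y|$ is a summand on a neighborhood of that point, for some $c>0$.*

Geometries with straight shortest paths are the subject of Hilbert's fourth problem. Many symmetric environments are not among them.

**Corollary 1.** *Zero is the only Euclidean summand in each of these cases:*

1. *$X$ is compact, for instance a torus of joint angles.*
2. *$F$ is Riemannian with nonconstant sectional curvature.*
3. *$X\subset\mathbb R^m$ is open, $F(x,v)=|v|$, and $d(x,y)>|x-y|$ for at least one pair.*

#### When the metric part is arbitrary

**Theorem 2.** *If $A_y(x)$ and $B_y(x)$ are linearly independent for almost every nearby pair, then zero is the only summand of $d$.*

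*If outbound and return curves coincide as sets for all nearby pairs, then every point has a neighborhood on which $c\,(d(x,y)+d(y,x))$ is a summand, for some $c>0$.*

*For real-analytic $F$, exactly one of these two hypotheses holds.*

#### Toy Example

In the toy example of Liu et al., an agent moves at unit speed in a square. It moves freely in a white region and may not descend elsewhere. Take the white region to be any finite union of closed rectangles, other than the whole square, for which all travel times are finite. This environment is not smooth, but the argument for Thm. 1 adapts to it.

**Proposition 2.** *Zero is the only Euclidean summand of the toy travel time.*

Thus an exact representation has no metric part, however small the restricted region is.

### 3.2 Error and Discounting

Error and discounting both create slack in (2). For $1\le p\le\infty$ and $0\le\lambda,\epsilon\le1$, define

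$$
M_p(\lambda,\epsilon)=\sup\big\{\|\rho\|_p:\ \rho+r\text{ is a fit and }\|\rho+r-D_\lambda\|_p\le\epsilon\big\}.
$$

**Theorem 3 (Generic environments).** *Let $X$ be compact. For all $F$ in a $C^\infty$-open and dense set of Finsler metrics, every fit satisfies*

$$
\|\rho\|_p\le C\,\|\rho+r-d\|_p\qquad(1\le p\le\infty), \tag{3}
$$

*and*

$$
M_p(\lambda,\epsilon)\asymp\lambda+\epsilon .
$$

By (3), $\|r-d\|_p\le(C+1)\|\rho+r-d\|_p$. So at every width $K$, the residual alone comes within a constant factor of the best undiscounted MRN. The factor depends neither on $K$ nor on the size of the metric network.

The constant must grow as the environment becomes symmetric. To measure this growth, take a smooth compactly supported vector field $b$ on $\mathbb R^m$ and put

$$
F_\delta(x,v)=|v|+\delta\,b(x)\cdot v,\qquad J_{ij}=\partial_ib_j-\partial_jb_i .
$$

Call $b$ *swirling* if, on every segment of length $1/4$ in the closed unit ball, the vectors $J(x)v$ span $v^\perp$. Here $v$ is the direction of the segment and $x$ ranges over it. In the plane, any field whose curl is nowhere zero on the closed disc is swirling. In every dimension, a generic field is swirling (Appendix A.6).

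For this family, fits are defined on the unit ball and their error is measured there under the uniform distribution. To avoid boundary effects, $\|\rho\|_p$ is measured on the ball of radius $1/2$.

**Theorem 4 (Weak drift).** *For every swirling $b$ there is $\delta_0>0$ such that, for $0<\delta\le\delta_0$,*

$$
M_p(\lambda,\epsilon)\asymp\min\Big\{1,\ \frac{\lambda+\epsilon}{\delta^2}\Big\},
$$

*with constants depending only on $b$.*

In both theorems the lower bound is attained by a Euclidean metric part. When $\epsilon>0$ it is attained by a function of the form (1). A more expressive symmetric head therefore does not change the order of $M_p$.

#### A Unified View

The results on exact representations can be summarized as follows.

| Optimal paths | Euclidean summand | Arbitrary summand |
|---|---|---|
| Straight in local charts | nonzero locally | nonzero locally |
| Reversible, but not straight in any chart | zero | nonzero locally |
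| Outbound and return curves almost never tangent | zero | zero |

## 4 Related Work

Pitis et al. (2020) introduced Deep Norm and Wide Norm, and Wang and Isola (2022a) introduced Poisson quasimetric embeddings. Liu et al. (2023) proved that (1) is universal by a Fréchet embedding with $d_{\rm sym}=0$. Wang and Isola (2022b) derived universality for interval embeddings, Deep Norm and Wide Norm by simulating that residual. These theorems concern the total output. We know of no earlier result that limits the metric part of an accurate fit.

The fact that a tight triangle inequality stays tight in every summand is standard for finite metrics. It underlies the study of extreme rays of the metric cone (Avis 1980). Bandelt and Dress (1992) split a finite metric into cut metrics and a residue. Minkowski summands of convex bodies (Schneider 2014) are the translation-invariant analogue, and the end of our proof of Thm. 2 uses ideas from that subject.

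For Hilbert's fourth problem and Beltrami's theorem, see Papadopoulos (2013). Reversible Finsler geodesics have been studied by Crampin (2005) and by Sabau, Shibuya, and Shimada (2013). Lytchak (2010) classified maps from Riemannian manifolds to metric spaces that preserve linearly parametrized geodesics.

The converse halves of Thms. 1 and 2 are the classical linearity of the Euler–Lagrange equation, used already by Hamel (1903). Their direct halves assume neither smoothness nor nondegeneracy of the summand, and additivity along geodesics would not suffice for them. For example, in a Riemannian product $N\times\mathbb R$ the height difference is additive along all geodesics, but no positive multiple of it is a summand.

The switching construction behind Thms. 3 and 4 borrows from accessibility in control theory (Krener 1974) and its genericity (Lobry 1972). Its use to obtain sharp bounds on approximate decompositions is, to our knowledge, new.

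## 5 Conclusion

In a generic smooth environment, the metric part of an MRN can only be as large as error and discounting allow. Near symmetry, a generic drift of strength $\delta$ enlarges this allowance by the factor $\delta^{-2}$.

These results concern representation. They do not conflict with the experiments of Liu et al., where the metric part speeds up learning at moderate accuracy. They apply to (1), in which both arguments pass through the same encoders. The robotics critic of Liu et al. also feeds the state to the goal encoder, so it need not satisfy the triangle inequality on states and is not covered. We have not treated stochastic or underactuated dynamics.

## References

- Avis, D. 1980. On the extreme rays of the metric cone. *Canad. J. Math.* 32.
- Bandelt, H.-J.; and Dress, A. 1992. A canonical decomposition theory for metrics on a finite set. *Adv. Math.* 92.
- Bao, D.; Chern, S.-S.; and Shen, Z. 2000. *An Introduction to Riemann–Finsler Geometry.* Springer.
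- Crampin, M. 2005. Randers spaces with reversible geodesics. *Publ. Math. Debrecen* 67.
- Hamel, G. 1903. Über die Geometrien, in denen die Geraden die Kürzesten sind. *Math. Ann.* 57.
- Krener, A. 1974. A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems. *SIAM J. Control* 12.
- Liu, B.; Feng, Y.; Liu, Q.; and Stone, P. 2023. Metric residual networks for sample efficient goal-conditioned reinforcement learning. *AAAI.* arXiv:2208.08133.
- Lobry, C. 1972. Une propriété générique des couples de champs de vecteurs. *Czechoslovak Math. J.* 22.
- Lytchak, A. 2010. Affine images of Riemannian manifolds. arXiv:1001.0804.
- Myers, V.; Zheng, C.; Dragan, A.; Levine, S.; and Eysenbach, B. 2024. Learning temporal distances: Contrastive successor features can provide a metric structure for decision-making. *ICML.*
- Papadopoulos, A. 2013. On Hilbert's fourth problem. arXiv:1312.3172.
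- Pitis, S.; Chan, H.; Jamali, K.; and Ba, J. 2020. An inductive bias for distances: Neural nets that respect the triangle inequality. *ICLR.*
- Sabau, S.; Shibuya, K.; and Shimada, H. 2013. Metric structures associated to Finsler metrics. arXiv:1305.5880.
- Schneider, R. 2014. *Convex Bodies: The Brunn–Minkowski Theory.* 2nd ed. Cambridge.
- Wang, T.; and Isola, P. 2022a. On the learning and learnability of quasimetrics. *ICLR.*
- Wang, T.; and Isola, P. 2022b. Improved representation of asymmetrical distances with interval quasimetric embeddings. arXiv:2211.15120.
- Wang, T.; Torralba, A.; Isola, P.; and Zhang, A. 2023. Optimal goal-reaching reinforcement learning via quasimetric learning. *ICML.*
- Whitehead, J. H. C. 1932. Convex regions in the geometry of paths. *Quart. J. Math.* 3; addendum, 4 (1933).

## A Theory

### A.1 Proof of Prop. 1

It suffices to treat subsequences along which $q_n=\rho_n+r_n\to d$ almost everywhere. Draw independent states $x_1,x_2,\dots$. Almost surely they are dense, and $q_n(x_i,x_j)\to d(x_i,x_j)$ for all $i,j$.

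On this countable set the $\rho_n$ are pointwise bounded. By (2), every pointwise limit point $\rho$ satisfies $\rho\le d$ and $0\le\Delta_\rho\le\Delta_d$. It therefore extends by continuity to a summand. If the $\rho_n$ are Euclidean then so is $\rho$, because limits of Gram matrices are positive semidefinite.

Under either hypothesis every limit point is zero. Hence $\rho_n(x_1,x_2)\to0$ almost surely. ∎

### A.2 Proofs of Thm. 1, Cor. 1 and Prop. 2

**Theorem 1.** Put $\rho(x,y)=\|\phi(x)-\phi(y)\|$. Since $\rho\le d$, the map $\phi$ is locally Lipschitz. By Rademacher's theorem for Hilbert-valued maps, it is differentiable almost everywhere. By (2) and strict convexity of the norm, it maps each optimal path monotonically onto a segment, possibly a point.

*Every derivative is zero or injective.* Suppose $\Phi=D\phi(x)$ exists. Rescaling the triangle inequality for $d-\rho$ at $x$ shows that $G(v)=F(x,v)-\|\Phi v\|$ is subadditive, hence convex. If $\Phi v=0$ with $v\ne0$, then for any $u$ and $t\downarrow0$,

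$$
0\le G(v+tu)+G(v-tu)-2G(v)=O(t^2)-2t\|\Phi u\|.
$$

Thus $\Phi=0$. Call $x$ *regular* if $D\phi(x)$ exists and is injective.

*Local structure.* Let $U$ be a convex neighborhood on which $\phi$ is not constant. Its regular points have positive measure. For regular $x\in U$ and any $y\in U\setminus\{x\}$, differentiating along the outbound curve gives

$$
\phi(y)-\phi(x)\in\mathbb R_{>0}\,D\phi(x)A_y(x). \tag{4}
$$

So $\phi(U)$ lies in an $m$-dimensional affine subspace.

Fix $y\in U$ and a regular $x_1\ne y$ in $U$. By (4), the preimage in $U$ of the line through $\phi(x_1)$ and $\phi(y)$ lies in two geodesic rays, a null set. Choose a regular $x_2\in U$ outside this preimage.

For $y'$ near $y$, (4) places $\phi(y')$ on two nonparallel lines through $\phi(x_1)$ and $\phi(x_2)$, whose directions are smooth in $y'$. Hence $\phi$ is smooth near $y$. The direction of $\phi(y')-\phi(x_1)$ has rank $m-1\ge1$ as a function of $y'$. So $D\phi(y)\ne0$, and $y$ is regular.

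*Global structure.* By connectedness, a nonconstant $\phi$ is a local diffeomorphism into one $m$-dimensional affine subspace. Suppose $\phi(x)=\phi(y)$ with $x\neq y$. Take a small closed coordinate ball about $x$ that excludes $y$ and on which $\phi$ is injective. Every path from $x$ to $y$ crosses its compact boundary, so some boundary point $z$ has $\Delta_d(x,z,y)=0$. But $\Delta_\rho(x,z,y)=2\rho(x,z)>0$, contradicting (2).

*Converse.* For small $c$, the function $F-c|v|$ is a Finsler metric near the point. Straight lines solve the Euler–Lagrange equations of $F$ and of $|v|$, hence those of the difference. Short geodesics are optimal, so on a smaller ball its travel time is $d(x,y)-c|x-y|$. ∎

**Corollary 1.** Case 1 holds because no nonempty open subset of $\mathbb R^m$ is compact. Case 2 is Beltrami's theorem: a connected Riemannian manifold whose geodesics are straight in local charts has constant curvature.

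In case 3, suppose $\phi$ is nonconstant. A local diffeomorphism in dimension at least two that preserves segments is locally projective. By connectedness, $\phi$ is the restriction of a single projective map $\Pi$, which is finite on an open half-space containing $X$ or on all of $\mathbb R^m$.

Take paths $c_n$ from $x$ to $y$ with lengths tending to $d(x,y)$. Applying the triangle inequality for $d-\rho$ to partitions gives

$$
\operatorname{length}(\phi\circ c_n)\le\rho(x,y)+\operatorname{length}(c_n)-d(x,y).
$$

Parametrized at constant speed, the curves $\phi\circ c_n$ therefore converge uniformly to a segment, and their velocities converge in $L^2$. Applying $\Pi^{-1}$ gives $\operatorname{length}(c_n)\to|x-y|$. So $d(x,y)=|x-y|$ for all pairs, a contradiction. ∎

**Proposition 2.** Let $R$ be the white region. Every segment in the square is optimal in a nondescending direction. Hence $\phi$ is 1-Lipschitz and maps segments monotonically onto segments.

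Let $x\notin R$ be interior to the square, and let $y$ lie just below it. Every path from $x$ to $y$ meets $R$. Nearly optimal paths give points $w\in R$ with $\Delta_d(x,w,y)$ arbitrarily small, and

$$
\rho(x,w)\le|x-y|+\Delta_d(x,w,y).
$$

Letting $y\to x$ shows that $\phi(x)\in\phi(R)$. So $\phi$ is not injective, and by continuity its image is $\phi(R)$.

Suppose regular points had positive measure in the interior of $R$. Given $y\ne y'$ in the square, choose a regular point off the line through them. Then (4), applied along segments, gives $\phi(y)\ne\phi(y')$. This would make $\phi$ injective.

Inside $R$ every derivative is zero or injective, so $D\phi=0$ almost everywhere there. Thus $\phi(R)$ is finite, and the continuous map $\phi$ is constant. ∎

### A.3 Proof of Thm. 2

Define the mixed difference

$$
\square\rho(x,x';y,y')=\rho(x,y)-\rho(x',y)-\rho(x,y')+\rho(x',y').
$$

For any point $z$, the terms involving $z$ cancel in the mixed difference of $\Delta_\rho(\cdot,z,\cdot)$. Therefore

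$$
|\square\rho(x,x';y,y')|\le\sum_{\tilde x\in\{x,x'\},\ \tilde y\in\{y,y'\}}\Delta_\rho(\tilde x,z,\tilde y). \tag{5}
$$

Let $\rho$ be a summand, and work in a convex member $U$ of the cover.

*Regularity.* For $x\ne y$, let $z$ be the midpoint of the outbound curve. Near $(x,y)$ the function $\Delta_d(\cdot,z,\cdot)$ is smooth and nonnegative, and it vanishes at $(x,y)$. By (2) and (5), $|\square\rho|\le Ct^2$ when $|x-x'|,|y-y'|\le t$. Subdividing both segments into pieces of length at most $t$, and letting $t\to0$, gives

$$
|\square\rho|\le C|x-x'|\,|y-y'| \tag{6}
$$

locally off the diagonal.

For almost every $x$, the function $\rho(\cdot,y)$ is differentiable at $x$ for all $y$ in a countable dense set. By (6), it is then differentiable at $x$ for every $y\ne x$, and $P(y)=-\nabla_x\rho(x,y)$ is locally Lipschitz on $U\setminus\{x\}$. For almost every $x$ it is also true that $A_x(y),B_x(y)$ are independent for almost every $y$. Fix an $x$ with both properties.

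*The image of $P$ is small.* If $z$ is interior to the outbound or return curve between $x$ and $y$, then $\Delta_\rho(\cdot,z,y)$ attains its minimum $0$ at $x$. Hence $P(z)=P(y)$. So $DP(y)$ annihilates $A_x(y)$ and $B_x(y)$, and has rank at most $m-2$ almost everywhere.

Moreover $P(y)=g(v)$ depends only on the initial direction $v\in S^{m-1}$ of the outbound curve from $x$ to $y$. The map $g$ is Lipschitz, with rank at most $m-2$ almost everywhere. By the area formula, its image has zero $(m-1)$-dimensional measure.

*The image is a point.* Let $c$ be the geodesic with $c(0)=x$ and $\dot c(0)=v$. For every $y\ne x$,

$$
\rho(x,c(s))\ge\rho(x,y)-\rho(c(s),y)=s\,P(y)\cdot v+o(s),
$$

with equality when $y$ lies further along $c$. So $g(v)$ maximizes $k\cdot v$ over $k\in\mathcal K=\operatorname{conv}g(S^{m-1})$, and the maximum is nonnegative.

This maximizer is unique. Indeed, let $k$ be any maximizer, put $u=k-g(v)$, and let $v_t$ be the direction of $v+tu$. For small $t>0$,

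$$
(g(v_t)-k)\cdot(v+tu)\ge0\ge(g(v_t)-k)\cdot v .
$$

Thus $(g(v_t)-k)\cdot u\ge0$, and letting $t\to0$ gives $u=0$.

Every boundary point of $\mathcal K$ therefore lies in the image of $g$. Since that image has zero $(m-1)$-dimensional measure, $\mathcal K$ has no interior. It then lies in a hyperplane, and uniqueness of the maximizer in the normal direction makes it a point. Nonnegativity of all the maxima makes this point $0$.

So each $\rho(\cdot,y)$ has zero gradient almost everywhere on $U$. Hence $\rho=0$ on $U\times U$, and then everywhere by the triangle inequality.

*The remaining claims.* If the two curves always coincide, then $F$ and $\bar F(x,v)=F(x,-v)$ have the same geodesics. Apply the converse argument of A.2 to $F-c(F+\bar F)$.

For analytic $F$, the bivector $A_y(x)\wedge B_y(x)$ is analytic on the set of nearby pairs, which is connected because $m\ge2$. Either it is nonzero almost everywhere, or it vanishes identically. In the latter case the two fields have the same integral curves. ∎

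### A.4 A Lemma for the Upper Bounds

Let $X_0=X$ in Thm. 3, and let $X_0$ be the closed ball of radius $1/2$ in Thm. 4. Fix a fit $q=\rho+r$ and put $E=\|q-d\|_p$. We also use $\|\cdot\|_p$ for random variables. Closeness of points is measured in a fixed auxiliary Riemannian metric.

Call a random tuple *diffuse* if its density is bounded by a constant. Suppose $z$ lies on the outbound or return curve from $x$ to $y$, and the pairs $(x,z),(z,y),(x,y)$ are diffuse. Then

$$
\|\Delta_\rho(x,z,y)\|_p\le CE. \tag{7}
$$

For the outbound curve, this follows from $0\le\Delta_\rho\le\Delta_q=\Delta_{q-d}$. For the return curve, apply the same inequality to $(y,z,x)$ and use the symmetry of $\rho$.

**Routes.** Let $\alpha_y^t$ and $\beta_y^t$ be the flows of $A_y$ and $B_y$. They move $x$ a fraction $1-e^{-t}$ of the way along the outbound and return curves. A *route* with durations $\mathbf t=(t_1,\dots,t_{2m-1})$ alternates between them and ends at

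$$
Z(x,y,\mathbf t)=\alpha_y^{t_{2m-1}}\beta_y^{t_{2m-2}}\cdots\beta_y^{t_2}\alpha_y^{t_1}(x).
$$

If $x=z_0,z_1,\dots$ are its successive corners, the triangle inequality and telescoping give

$$
\Delta_\rho(x,Z,y)\le\sum_j\Delta_\rho(z_{j-1},z_j,y).
$$

For fixed $t>0$, the maps $(x,y)\mapsto(\alpha_y^tx,y)$ and $(x,y)\mapsto(x,\alpha_y^tx)$ are radial scalings in polar coordinates. They are injective, with Jacobians bounded below on compact sets of nearby pairs. The same holds for $\beta$.

So (7) applies to every term of the sum. For a diffuse pair in such a compact set,

$$
\|\Delta_\rho(x,Z(x,y,\mathbf t),y)\|_p\le CE, \tag{8}
$$

uniformly over compact sets of positive durations.

**Steering.** Call a relatively compact open set $N$ of nearby pairs *$\tau$-steerable* if there are balls $\mathcal B'\subset\mathcal B\subset\mathbb R^m$ and an affine family of positive durations $\mathbf t(u)$, $u\in\overline{\mathcal B}$, with the following property. Whenever $(x,y)\in N$ and $x',y'$ are within $\tau$ of $x,y$, the equation

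$$
Z(x',y',\mathbf t(u'))=Z(x,y,\mathbf t(u)) \tag{9}
$$

is solved by an injective map $u\mapsto u'$ from $\mathcal B'$ to $\mathcal B$. This map must have Jacobian at least $1/2$ and be smooth in all variables. We take $\tau\le1$ small enough that the perturbed pairs stay in a fixed compact set of nearby pairs.

**Lemma 1.** *Let $\ell>0$ be such that, for each $x\in X_0$, the set $\{y:d(x,y)\le3\ell\}$ lies in a convex member of the cover. Suppose finitely many $\tau$-steerable sets cover $\{(x,y):x\in X_0,\ d(x,y)=\ell\}$. Then*

$$
\|\rho\|_{L^p(X_0\times X_0)}\le CE/\tau^2 .
$$

*The constant depends on the sets, the balls, the durations and the Jacobian bounds for polar coordinates, but not on $\tau$.*

*Proof.* Let $\Omega$ be the union of the steerable sets.

*Step 1: small mixed differences.* Consider a random quadruple with $(x,y)\in\Omega$ and with $x',y'$ within $\tau$ of $x,y$. Assume that the four pairs in (5) are diffuse. We claim that $\|\square\rho\|_p\le CE$.

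Splitting into finitely many events, we may work in one steerable set. Choose $u$ uniformly in $\mathcal B'$, independently of the quadruple, and put $z=Z(x,y,\mathbf t(u))$.

By (9), each of the four pairs $(\tilde x,\tilde y)$ has a route to $z$ with some parameter $\tilde u$. Given the quadruple, $\tilde u$ has density at most $2/\operatorname{vol}(\mathcal B')$. Thus $(\tilde x,\tilde y,\tilde u)$ is diffuse. Integrating (8) over the parameter gives $\|\Delta_\rho(\tilde x,z,\tilde y)\|_p\le CE$. Now apply (5).

*Step 2: large mixed differences.* Fix $x_0\in X_0$. For small $\kappa>0$ the shell

$$
V=\{y:|d(x_0,y)-\ell|\le2\kappa\}
$$

is compact, and it is connected because $m\ge2$. Choose a coordinate ball $U\ni x_0$ of $d$-diameter less than $\kappa$, and finitely many coordinate balls $V_j$ that meet and cover $V$, such that $U\times V_j\subset\Omega$ for all $j$.

We claim that every diffuse quadruple with $x,x'\in U$ and $y,y'\in V$ satisfies

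$$
\|\square\rho(x,x';y,y')\|_p\le CE/\tau^2. \tag{10}
$$

By the density bound, it suffices to treat independent uniform points with $y\in V_j$ and $y'\in V_k$. The mixed difference is additive along chains from $y$ to $y'$. Inserting independent uniform points in the overlaps of a chain of balls reduces the claim to $j=k$.

Cut the coordinate segments $[x,x']$ and $[y,y']$ into $n=\lceil C/\tau\rceil$ equal pieces. Then $\square\rho$ is a sum of $n^2$ small mixed differences. A convex combination of two independent uniform points of a ball has at most $2^m$ times the uniform density. So Step 1 applies to every term, which proves (10).

*Step 3: the metric itself.* Let $x_1,x_2$ be independent and uniform in $U$. Prolong the optimal path from $x_1$ to $x_2$ for an independent time uniform in $[\ell,\ell+\kappa]$. It remains optimal and ends at a point $y\in V$.

Both pairs $(x_i,y)$ are diffuse. Indeed, given $x_i$, the direction of the path at $x_i$ has bounded density, by polar coordinates about $x_i$. Given also this direction, $d(x_i,y)$ has density at most $1/\kappa$ and is at least $\ell$. By (7),

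$$
\|\rho(x_1,x_2)-\rho(x_1,y)+\rho(x_2,y)\|_p\le CE .
$$

Take an independent uniform pair $(x',y')\in U\times V$. Apply (10) to $(x_i,x';y,y')$ for $i=1,2$ and subtract. This replaces $y$ by $y'$:

$$
\|\rho(x_1,x_2)-\rho(x_1,y')+\rho(x_2,y')\|_p\le CE/\tau^2 .
$$

The law of $(x_1,x_2,y')$ is unchanged when $x_1$ and $x_2$ are exchanged. Adding the exchanged expression gives $\|\rho(x_1,x_2)\|_p\le CE/\tau^2$.

Finally, cover the connected compact set $X_0$ by finitely many such balls $U$. The triangle inequality, with independent uniform points in the overlaps, gives the bound on $X_0\times X_0$. ∎

### A.5 Proof of the Upper Bound in Thm. 3

Fix any Finsler metric $F_0$, with travel time $d_0$. For a sufficiently small $\ell$, put $\Sigma=\{\ell/2\le d_0\le2\ell\}$. Call a metric $F$ near $F_0$ *good* if, for every $(x,y)\in\Sigma$, the map $\mathbf t\mapsto Z(x,y,\mathbf t)$ has rank $m$ at some positive $\mathbf t$. By compactness this is an open condition on $F$.

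For good $F$, freeze all but $m$ suitable durations. The implicit function theorem solves (9), with $u\mapsto u'$ close to the identity in $C^1$. So finitely many $\tau$-steerable sets cover $\Sigma$, for some $\tau>0$. They cover $\{d=\ell\}$, and Lemma 1 gives (3). Since $|D_\lambda-d|\le\lambda d^2/2$, we obtain $M_p\le C(\epsilon+\lambda)$.

It remains to find good metrics arbitrarily close to $F_0$. The union of the resulting open sets, over all $F_0$, is then open and dense.

*A sufficient condition.* Put $k=3m$. For $i=1,\dots,k$, define $z_i=\alpha_y^i(x)$ and

$$
w_i=\big(D\alpha_y^i(x)\big)^{-1}B_y(z_i)\quad\text{in the quotient } T_xX/\mathbb R A_y(x).
$$

Suppose the $w_i$ span this $(m-1)$-dimensional space, and select a basis among them. Follow $\alpha_y$ for total time $k+1$, inserting a $\beta$-step of duration zero at each selected time.

The derivatives of the endpoint with respect to these durations and the last duration are the images under $D\alpha_y^{k+1}$ of representatives of the basis and of $A_y(x)$. They have rank $m$, and this persists when the zero durations are made slightly positive. So it suffices to make the $w_i$ span at every pair of $\Sigma$.

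*Varying the $w_i$.* Fix a pair in $\Sigma$ and work in a chart. Because $\ell$ is small, the directions of the outbound curve stay close to one vector $v$. The directions of the optimal paths from $y$ to the $z_j$ stay close to $-v$. The coordinate along $v$ is strictly monotone on all these paths, so the path from $y$ to $z_j$ misses $z_i$ whenever $i<j$.

Let $\chi$ be a smooth function of direction, equal to $0$ within angle $\pi/4$ of $v$ and to $1$ within angle $\pi/4$ of $-v$. Let $\psi_s$ be a flow supported in a tiny ball about $z_i$ and fixing $z_i$. For small $s$, consider the Finsler metric

$$
F_s=F_0+\chi\,\big((\psi_s)_*F_0-F_0\big).
$$

Uniqueness of short geodesics gives three facts.

- The field $A_y$ is unchanged near the outbound curve.
- The optimal path from $y$ to $z_j$ is unchanged for $j>i$.
- The optimal path from $y$ to $z_i$ is replaced by its image under $\psi_s$.

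Thus $B_y(z_i)$ becomes $D\psi_s(z_i)B_y(z_i)$, whose derivative at $s=0$ can be prescribed freely. So we can vary $w_i$ arbitrarily without varying any $w_j$ with $j>i$. The derivative of $(w_1,\dots,w_k)$ with respect to the metric is therefore onto.

*Counting dimensions.* By compactness, finitely many first variations $\dot F_j$ suffice for all pairs in $\Sigma$. Put $F_\theta=F_0+\sum_j\theta_j\dot F_j$. In local frames of the quotient, chosen as smooth functions of $(x,A_y(x))$, the map $(x,y,\theta)\mapsto(w_1,\dots,w_k)$ is a submersion near $\Sigma\times\{0\}$.

The $(m-1)\times k$ matrices of deficient rank form finitely many manifolds, each of codimension at least $k-m+2>2m$. Their preimages have dimension smaller than that of $\theta$, so they project to a null set of parameters. Almost every small $\theta$ gives a good metric. ∎

### A.6 Proof of the Upper Bound in Thm. 4

In Euclidean arc length, the geodesics of $F_\delta$ solve $\ddot c=\delta J(c)\dot c$. For small $\delta$, all of $\mathbb R^m$ serves as a convex neighborhood, and polar coordinates depend smoothly on $\delta$. Reversing direction replaces $\delta$ by $-\delta$. Hence, for a smooth field $W$ defined off the diagonal,

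$$
\begin{aligned}
A_y(x)&=y-x-\delta W(x,y)+O(\delta^2),\\
B_y(x)&=y-x+\delta W(x,y)+O(\delta^2).
\end{aligned}
$$

Write $x=y-Lv$ with $|v|=1$. The first-order normal displacement $n$ of the outbound curve solves $n''(s)=J(x+sv)v$ with $n(0)=n(L)=0$. So the component of $W$ normal to $v$ is

$$
W^\perp(x,y)=-L\,n'(0)=\int_0^L s\,J(y-sv)v\,ds. \tag{11}
$$

Fix $x\in X_0$ and $y$ with $|x-y|=1/4$, and put $x_t=y+e^{-t}(x-y)$. Differentiating (11) in $L$ shows that a vector orthogonal to all $W^\perp(x_t,y)$ is orthogonal to $Jv$ along the whole segment. Since $b$ is swirling, there are times $0<u_1<\dots<u_{m-1}$ for which the $W^\perp(x_{u_i},y)$ form a basis of $v^\perp$.

Consider routes of total duration $T>u_{m-1}$ whose $i$-th $\beta$-step ends at time $u_i$. Its starting time is fixed in $(u_{i-1},u_i)$, where $u_0=0$. Use $u=(u_1,\dots,u_{m-1},T)$ as the parameter. Linearizing the flows gives

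$$
Z=y+e^{-T}(x-y)+\delta\int_0^T\pm\, e^{t-T}W(x_t,y)\,dt+O(\delta^2),
$$

with the plus sign exactly during the $\beta$-steps.

In (9), substitute $x'=x+\delta\xi$, $y'=y+\delta\zeta$ and $T'=T+\delta\theta$. The difference of the two sides vanishes at $\delta=0$, so its quotient by $\delta$ is smooth. At $\delta=0$ and $u_i'=u_i$, the Jacobian of this quotient in the unknowns $(u'_1,\dots,u'_{m-1},\theta)$ has columns

$$
2e^{u_i-T}W(x_{u_i},y)\quad(1\le i<m),\qquad e^{-T}(y-x).
$$

These are independent. For $\xi=\zeta=0$ and every $\delta$, a solution is $u_i'=u_i$, $\theta=0$. The implicit function theorem gives a solution for $|\xi|,|\zeta|,|\delta|\le c$, with $u\mapsto u'$ close to the identity in $C^1$.

So a neighborhood of $(x,y)$ is $c\delta$-steerable, and the neighborhood, balls and durations do not depend on $\delta$. For small $\delta$, a fixed finite family of these neighborhoods covers the pairs with $x\in X_0$ and $d(x,y)$ near $1/4$. All routes used stay in the unit ball. The covers and Jacobian bounds in Lemma 1 can also be chosen independently of $\delta$. Hence

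$$
\|\rho\|_p\le CE/\delta^2\le C(\epsilon+\lambda)/\delta^2 .
$$

The bound $\|\rho\|_p\le C$ follows from $\rho\le q$. ∎

*Swirling fields are generic.* Openness follows from compactness of the family of segments. The values of $Jv$ at $3m$ distinct points of a segment can be varied independently in $v^\perp$ by local changes of $b$. The dimension count of A.5 then gives density.

### A.7 Proof of the Lower Bounds in Thms. 3 and 4

For Thm. 3, embed $X$ smoothly in a Euclidean space and set $\delta=1$. In both settings put $\sigma(x,y)=|x-y|$. On the fitting domain, $d$ is bounded and comparable to $\sigma$. Optimal paths have Euclidean curvature at most $C\delta$.

Let $a_1=d(x,z)$ and $a_2=d(z,y)$. We first prove

$$
\Delta_\sigma(x,z,y)\le C\big(\Delta_d(x,z,y)+\delta^2a_1a_2\big). \tag{12}
$$

Assume $a=\min(a_1,a_2)>0$, since otherwise both sides vanish. Let $\vartheta$ be the turning angle at $z$ between optimal paths from $x$ to $z$ and from $z$ to $y$.

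By the law of cosines, two Euclidean segments of lengths $s_1,s_2$ with turning angle $\varphi$ have triangle excess comparable to $\min(s_1,s_2)\varphi^2$. The chord of an optimal path of duration $s$ makes an angle at most $C\delta s$ with its end tangents. Therefore

$$
\Delta_\sigma(x,z,y)\le Ca\big(\vartheta+\delta\max(a_1,a_2)\big)^2\le Ca\vartheta^2+C\delta^2a_1a_2 .
$$

Since $a^2\le a_1a_2$, (12) follows once we show

$$
\Delta_d(x,z,y)\ge ca\vartheta^2-C\delta^2a^2. \tag{13}
$$

Take points $x_1,y_1$ on the two paths at travel time $t=c_0a$ before and after $z$, for a small constant $c_0$. Then $\Delta_d(x,z,y)\ge2t-d(x_1,y_1)$.

*The setting of Thm. 3.* Let $v_1,v_2$ be the two $F$-unit velocities at $z$. A coordinate segment gives $d(x_1,y_1)\le tF(z,v_1+v_2)+Ct^2$. Strong convexity gives $2-F(z,v_1+v_2)\ge c\vartheta^2$. Together these prove (13).

*The setting of Thm. 4.* Compare the broken path from $x_1$ to $y_1$ with the straight segment. Its Euclidean length is larger by at least $ct\vartheta^2-C\delta^2t^3$. The two curves bound a surface of area at most $Ct^2(\vartheta+\delta t)$. By Stokes' theorem, their drift costs differ by at most

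$$
C\delta t^2(\vartheta+\delta t)\le\tfrac c2\,t\vartheta^2+C'\delta^2t^3 .
$$

Since $t$ is bounded, (13) follows.

*Constructing the fit.* For $0<\mu\le2$, the function $f(s)=(1-e^{-\mu s})/\mu$ satisfies

$$
f(a_1)+f(a_2)-f(a_1+a_2)=\mu f(a_1)f(a_2).
$$

Its derivative is bounded below on bounded intervals, uniformly in $\mu$. Hence

$$
\Delta_{D_\mu}\ge c\,(\Delta_d+\mu a_1a_2).
$$

Put $\rho=c_1\min\{1,\mu/\delta^2\}\,\sigma$, with $c_1$ a small constant. By (12), $r=D_\mu-\rho$ satisfies the triangle inequality. It is nonnegative because $D_\mu\ge c\sigma$.

If $\lambda+\epsilon=0$ there is nothing to prove. Otherwise take $\mu=\lambda+c_2\epsilon$, with $c_2$ small enough that $|D_\mu-D_\lambda|\le\epsilon/2$. Then $\rho+r$ is an admissible fit, and

$$
\|\rho\|_p\ge c\min\{1,(\lambda+\epsilon)/\delta^2\}.
$$

This proves both lower bounds.

When $\epsilon>0$, set $h_i=r(\cdot,\xi_i)$ for a sufficiently fine finite net $\{\xi_i\}$, as in Liu et al. The triangle inequality gives $\max_i(h_i(x)-h_i(y))_+\le r(x,y)$. Choosing $\xi_i$ near $y$ shows that the gap is at most $\epsilon/2$. The resulting fit has the form (1), the same metric part, and error at most $\epsilon$. ∎
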